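\documentclass[onecolumn]{autart}
\usepackage{amsmath,amssymb,enumerate}
\newcommand{\E}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{Rare Mutations Can Turn the Oscillating Tragedy of the Commons into Chaos in Three-Strategy Games with Environmental Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In two-strategy games with environmental feedback, mutation can replace the \emph{oscillating tragedy of the commons}, an attracting heteroclinic cycle, by a stable limit cycle. We show that with one more level of resource use it can produce chaos instead. We add a third strategy that degrades the resource strongly and does very badly under scarcity. Our hypotheses are explicit strict inequalities, and they can be met starting from any two-strategy oscillating tragedy. Without mutation the third strategy dies out, and almost every trajectory still tends to the heteroclinic cycle. For every sufficiently small positive mutation rate, almost every trajectory reaches a section whose return map is close, on a logarithmic scale, to an explicit piecewise linear map with slopes $\rho>1$ and $-s$. If $s<1$, there is a unique, almost globally stable \emph{limit cycle}. If $s>1$, there is a \emph{horseshoe}. In the latter case, for almost every value of one payoff, the mutation rates with a physical SRB measure have positive measure in every neighborhood of zero, and some arbitrarily small rates give infinitely many stable limit cycles. Under the same hypotheses, a constant incentive for cooperation can stabilize an equilibrium, but it can also move a game from the periodic regime to the chaotic one.
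\end{abstract}

\end{frontmatter}

\section{Introduction}
When a population uses a common resource, its behavior changes the resource, and the resource changes the payoffs that drive its behavior. Weitz et al.\ \cite{Weitz} modeled this loop by coupling the replicator dynamics of cooperators and defectors to a logistic resource. They discovered the \emph{oscillating tragedy of the commons}, in which trajectories approach a heteroclinic cycle and the resource suffers ever deeper collapses. The framework has since been extended to other resources and payoffs \cite{Tilman}, \cite{Ito}.

A heteroclinic cycle requires strategies to become arbitrarily rare, which mutation and exploration prevent. Gong, Yao, Gao and Cao \cite{Gong} therefore studied the replicator-mutator version of the model. They found a supercritical Hopf bifurcation. For balanced feedback and under one linear relation between the payoffs, they proved that every positive mutation rate below the Hopf value yields a unique, almost globally stable limit cycle. They also showed how a constant incentive can remove the oscillation. Nonlinear imitation \cite{Liu} and noise in resource availability \cite{Chen} likewise lead to limit cycles or equilibria.

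These results suggest a general principle: rare mutation turns the oscillating tragedy into a regular, predictable oscillation. However, all of these differential equations are planar, so they cannot be chaotic. One may hope that two strategies are an adequate description whenever selection eliminates all others. This paper shows that the principle fails even then.

We add one strategy, \emph{exploitation}, which uses the resource more heavily than defection. The three strategies are ordered by strict dominance in the depleted environment, and in the opposite order in the rich one. We assume that exploitation is sufficiently destructive and sufficiently costly under scarcity, together with three further payoff inequalities (Assumption \ref{ass}). When cooperators and defectors form an oscillating tragedy, we prove the following.
\begin{enumerate}
\item Without mutation, exploiters die out exponentially fast, and all interior trajectories off one curve tend to the heteroclinic cycle of \cite{Weitz} (Theorem \ref{thm:zero}).
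\item For every small mutation rate $\mu>0$, along all interior trajectories off one curve, the depths of successive collapses eventually follow an explicit piecewise linear map, up to an error that vanishes with $\mu$ (Theorem \ref{thm:global}).
\item An explicit number $s$ separates two regimes. For small $\mu$, there is an almost globally stable limit cycle if $s<1$, and a horseshoe if $s>1$ (Theorem \ref{thm:threshold}).
\item If $s>1$, then for almost every value of one payoff, chaos is seen from a positive-volume set of initial states for a positive-measure set of arbitrarily small $\mu$. Other arbitrarily small $\mu$ give infinitely many stable limit cycles (Theorem \ref{thm:srb}).
\end{enumerate}
Every two-strategy oscillating tragedy has open sets of extensions with $s<1$ and with $s>1$. Three is the least number of strategies for which chaos is possible.

That mutation can cause chaos in games was observed numerically by Nowak and Sigmund \cite{NS} and, near heteroclinic networks, by Hashimoto and Ikegami \cite{HI}. Chaos has also been reported in cyclic games with environmental feedback \cite{SK}, and Peixe and Rodrigues \cite{PR} studied strange attractors of mutation-free polymatrix replicators. To our knowledge, it has not been proved before that arbitrarily rare mutation creates observable chaos in a feedback-evolving game whose mutation-free interior dynamics are completely determined and not chaotic.

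Several of our tools have precedents. Piecewise linear maps in logarithmic coordinates describe heteroclinic networks in \cite{Chawanya}, \cite{ADP}. Piecewise linear limits of logarithmic population sizes under rare mutation appear in \cite{DM}, \cite{KB}, \cite{CMT}. Rescaling a fold to the quadratic family is classical \cite{PT}, and the existence of SRB measures near that family is Berger's theorem \cite{Berger}, which follows work of Benedicks and Carleson \cite{BC} and Mora and Viana \cite{MV}. Our contributions are the folding mechanism, the global reduction, and a formula for the return map that is accurate enough to apply these results.

Section 2 sets up the model. Section 3 analyzes its dynamics without and with mutation. Section 4 treats incentives, and Section 5 concludes. The longer technical proofs are in the appendices.

\section{Problem Formulation}
\subsection{Environment-dependent payoffs}
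The strategies are \emph{Cooperation}, \emph{Defection} and \emph{Exploitation} (C, D, E). Their frequencies form a probability vector $\mathbf{x}=(x_C,x_D,x_E)^\top$, and $r\in[0,1]$ is the resource level. The payoff vector is $\pi=((1-r)A_0+rA_1)\mathbf{x}$. Only payoff differences matter, and we write them as
\begin{equation}\label{eq:pay}
\begin{aligned}
\pi_C-\pi_D&=(1-r)(ax_C+bx_D+b_Ex_E)-r(cx_C+dx_D+d_Ex_E),\\
\pi_E-\pi_D&=r(\gamma_Cx_C+\gamma_Dx_D+\gamma_Ex_E)-(1-r)(k_Cx_C+k_Dx_D+k_Ex_E).
\end{aligned}
\end{equation}
All twelve coefficients are positive. Thus more restraint is always better at $r=0$, and less restraint is always better at $r=1$. The parameters $a,b,c,d$ have the same meaning as in \cite{Gong}.

\subsection{Closed-loop replicator-mutator system}
Each strategy mutates into each other strategy at rate $\mu\ge0$. Cooperators restore the resource at rate $\theta>0$, while defectors and exploiters degrade it at rates $1$ and $\nu>1$. The closed-loop system is
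\begin{equation}\label{eq:sys}
\begin{cases}
\dot x_i=x_i(\pi_i-\mathbf{x}^\top\pi)+\mu(1-3x_i),\qquad i=C,D,E,\\
\dot r=r(1-r)(\theta x_C-x_D-\nu x_E).
\end{cases}
\end{equation}
For $\mu=0$, the square $\{x_E=0\}$ is invariant and carries the model of \cite{Weitz}. Its boundary is a heteroclinic cycle $\Gamma$. The oscillating tragedy is the case
\[
\rho:=\frac{ad}{bc}>1 .
\]
In the interior we use the coordinates $U=\log(x_C/x_D)$, $Z=\log(x_E/x_D)$ and $v=\log(r/(1-r))$, which satisfy
\begin{equation}\label{eq:log}
\dot U=\pi_C-\pi_D+\frac{\mu}{x_C}-\frac{\mu}{x_D},\qquad
\dot Z=\pi_E-\pi_D+\frac{\mu}{x_E}-\frac{\mu}{x_D},\qquad
\dot v=\theta x_C-x_D-\nu x_E .
\end{equation}
We put $L=\log(1/\mu)$ and $\sigma(t)=1/(1+e^{-t})$. The letter $K$ denotes positive constants that do not depend on $\mu$ and may change from line to line. The symbol $\E(R)$ denotes a quantity bounded in modulus by $Ke^{-R/K}$.

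\subsection{Assumptions on the exploiters}
Let $M=\max\{a,b,b_E\}$, $m=\min\{c,d,d_E\}$, $\gamma=\max_i\gamma_i$, $k=\min_ik_i$ and $\Theta=(\theta+1)/m$. Define
\[
\alpha_c=\frac{c}{c+\gamma_C+\theta\gamma_D},\quad
\bar\alpha=\frac{c}{c+\gamma_C},\quad
\kappa=\frac{\gamma_E}{k_E},\quad
\kappa'=\frac{\gamma_E+d_E}{k_E+b_E},\quad
\hat d=d_E-\kappa b_E,
\]
and
\begin{equation}\label{eq:s}
\varepsilon=\frac{b\kappa+\hat d/\nu}{d},\qquad
s=\rho\left[(1-\varepsilon)\frac{c+\gamma_C}{\theta\gamma_D}-\varepsilon\right].
\end{equation}
The following assumption is in force throughout the paper.

\begin{assum}\label{ass}
The parameters satisfy
\begin{enumerate}[(a)]
\item $\rho\alpha_c<\bar\alpha$ and $\theta d<c+\gamma_C$;
\item $\nu>1+\Theta(M+\gamma)$ and $k>\gamma\Theta(2M+\gamma)$;
\item $\gamma_E+d_E<\nu d$, \ $a\kappa'+ad_E/(\nu b)<c$, \ and $\theta\alpha_ck_D\hat d>\nu bc$;
\item $(a+k_C)(d_E+\gamma_E)>(b_E+k_E)(c+\gamma_C)$.
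\end{enumerate}
\end{assum}

In the long run, condition (a) will ensure that defectors displace cooperators before exploiters do, and that cooperators stay more common than fresh mutants. Conditions (b) and (c) hold if first $\nu$ and then $k$ is taken large. Condition (d) says that C and E alone also form an oscillating tragedy. We will use the consequences
\begin{equation}\label{eq:cons}
\theta\gamma_E<\nu c,\qquad 0<\hat d<\nu d,\qquad \kappa<\kappa',\qquad 0<\rho\varepsilon<1 .
\end{equation}
The first follows from (b) and the others from (c). If $\rho>1$, they also give $s>-1$.

\begin{lem}\label{lem:every}
Let $\theta,a,b,c,d>0$ with $ad>bc$. Among the values of the remaining parameters that satisfy Assumption \ref{ass}, each of the cases $s<1$ and $s>1$ holds on a nonempty open set.
\end{lem}
\begin{pf}
Pick $s_0\in(0,\rho/(\rho-1))$ and $\gamma_C>\theta d$, and set $\gamma_D=\rho(c+\gamma_C)/(\theta s_0)$. Then (a) holds. Fix any $b_E,d_E,\gamma_E$. Take $\nu$ large, then $k_D=k_E$ large, and then $k_C$ large. This gives (b)--(d) and makes $\varepsilon$ as small as we wish, so $s$ is close to $s_0$. All the inequalities are strict, and $\rho/(\rho-1)>1$. \hfill$\qed$
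\end{pf}

For example, Assumption \ref{ass} holds for $\theta=a=b=b_E=c=1$, $d=d_E=3/2$, $\gamma_i=2$, $k_i=40$ and $\nu=8$. Here $\rho=3/2$, $\alpha_c=1/5$, $\bar\alpha=1/3$ and $s=107/64>1$.

\section{System Dynamics and Bifurcations}
\subsection{Non-existence of chaos without mutation}
We begin with two auxiliary functions, which will also be used for $\mu>0$. By Assumption \ref{ass}(b), we can fix $\lambda>\gamma$ with $k>\lambda\Theta(2M+\gamma)$. Set
\[
V=Z+\lambda\log(1+e^v)+\lambda\Theta\log(1+e^U)\ \ge\ Z\ \ge\ \log x_E .
\]

\begin{lem}\label{lem:bounds}
There are $c_1,K>0$ such that, for all small $\mu>0$, every solution with $0<r(0)<1$ eventually satisfies
\begin{equation}\label{eq:bounds}
\min_ix_i\ge\mu/K,\qquad |v|\le KL,\qquad \dot V\le-c_1+\mu/x_E .
\end{equation}
For every large $K$ the set $\{\min_ix_i\ge\mu/K\}$ is forward invariant. For $\mu=0$, every interior solution satisfies $\dot V\le-c_1$.
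\end{lem}
\begin{pf}
See Appendix \ref{app:bounds}. \hfill$\qed$
\end{pf}

Let $\xi=\sigma(U)=x_C/(x_C+x_D)$. For $\mu=0$ and $x_E=0$, the system reduces to
\begin{equation}\label{eq:planar}
\dot U=Q_0(\xi)-rQ_1(\xi),\qquad \dot v=(\theta+1)\xi-1,
\end{equation}
where $Q_0=a\xi+b(1-\xi)$ and $Q_1=(a+c)\xi+(b+d)(1-\xi)$. Its equilibrium $q_0$ is given by $\xi^*=1/(\theta+1)$ and $r^*=Q_0(\xi^*)/Q_1(\xi^*)$. The derivative of $Q_0/Q_1$ has the sign of $ad-bc$. Hence the Jacobian of (\ref{eq:planar}) at $q_0$ has positive determinant, and its trace has the sign of $\rho-1$.

The third eigenvalue of (\ref{eq:sys}) at $q_0$ is $\pi_E-\pi_D$. This is the limit of $\dot V$ at $q_0$, so it is negative. For $\rho\ne1$, therefore, $q_0$ continues to a hyperbolic equilibrium $q_\mu$, which is interior for small $\mu>0$. It is a sink if $\rho<1$, and it has a one-dimensional stable manifold if $\rho>1$.

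The second function is the usual energy of a Li\'enard system,
\[
W=\int_{U^*}^U\frac{(\theta+1)\sigma(t)-1}{Q_1(\sigma(t))}\,dt+\int_{v^*}^v(\sigma(t)-r^*)\,dt\ \ge0,
\]
where $\sigma(U^*)=\xi^*$ and $\sigma(v^*)=r^*$. It has bounded gradient and vanishes only at $(U^*,v^*)$. With $N:=|U|+|v|$, we have $N/K-K\le W\le KN+K$. Put $\Delta=x_E+\mu/x_C+\mu/x_D$.

\begin{lem}\label{lem:energy}
Let $\rho\neq1$. For every $W_0>0$ there is $\delta_0>0$ with the following property. If an interior solution has $W(t)\ge W_0$ and $\Delta\le\delta_0$ on $[t,t+1]$, then $W(t+1)\ge W(t)+\delta_0$ when $\rho>1$, and $W(t+1)\le W(t)-\delta_0$ when $\rho<1$.
\end{lem}
\begin{pf}
The pair $(U,v)$ solves (\ref{eq:planar}) up to $O(\Delta)$. Hence
\[
\dot W=\psi(\xi)+O(\Delta),\qquad \psi(\xi)=((\theta+1)\xi-1)\left(\frac{Q_0(\xi)}{Q_1(\xi)}-r^*\right).
\]
For $\xi\ne\xi^*$, the function $\psi$ has the sign of $\rho-1$. The integral of $\psi$ over one time unit of the planar flow is a continuous function of the initial point $(\xi,r)$ in the closed square. It vanishes only if $\xi\equiv\xi^*$, that is, only at $q_0$. So it is bounded away from zero on $\{W\ge W_0\}$. On $[t,t+1]$, the true pair $(\xi,r)$ stays within $O(\delta_0)$ of the planar solution, and the claim follows. \hfill$\qed$
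\end{pf}

\begin{thm}\label{thm:zero}
Under Assumption \ref{ass}, let $\rho>1$ and $\mu=0$. Along every interior solution, $x_E\to0$ exponentially. Every interior solution off the one-dimensional stable manifold of $q_0$ has $\omega$-limit set $\Gamma$.
\end{thm}
\begin{pf}
By Lemma \ref{lem:bounds}, $x_E\le e^{V(0)-c_1t}$. Lemma \ref{lem:energy} then shows that either $W\to0$ or $W\to\infty$. In the first case the solution tends to $q_0$. In the second, its $\omega$-limit set is an internally chain transitive subset of $\Gamma$, so it is a corner or all of $\Gamma$. At the corners $(\xi,r)=(0,0),(1,0),(1,1),(0,1)$ we have, respectively, $\dot U=b$, $\dot v=\theta$, $\dot U=-c$ and $\dot v=-1$. These signs exclude convergence to a corner. \hfill$\qed$
\end{pf}

\subsection{The rare-mutation limit}
For $\mu>0$ we rescale by
\[
\tau=t/L,\qquad y_i=-\frac{\log x_i}{L},\qquad w=v/L .
\]
Thus $x_i=\mu^{y_i}$. We call $y_i$ the \emph{depth} of strategy $i$, and the level $y_i=1$ the \emph{floor}.

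Consider a sequence of solutions with $\mu\to0$, $\min_ix_i\ge\mu/K$ and $w(0)$ bounded. Since
\begin{equation}\label{eq:y}
\frac{dy_i}{d\tau}=-(\pi_i-\mathbf{x}^\top\pi)-\frac{\mu}{x_i}+3\mu,
\end{equation}
the functions $(y,w)$ are uniformly Lipschitz. A subsequence converges locally uniformly, and we call its limit a \emph{limit path}. It satisfies $0\le y_i\le1$ and $\min_iy_i=0$. A strategy is \emph{resident} if it is the only one of depth zero. A state is \emph{singular} if $w=y_C=\min\{y_D,y_E\}=0$.

\begin{lem}\label{lem:path}
Suppose that a limit path is nonsingular at time $\tau_0$. Immediately after $\tau_0$ it is in one of the six phases below. If $w(\tau_0)=0$, then $w$ becomes positive when $y_C(\tau_0)=0$, and negative otherwise. The resident is the strategy that is dominant, for this sign of $w$, among those of depth zero at $\tau_0$. Within a phase the velocities are as listed, except that an increasing depth stops when it reaches $1$.
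\[
\begin{array}{c|cc|cccc}
\text{phase}&\text{resident}&\text{sign of }w&w'&y_C'&y_D'&y_E'\\ \hline
1&\mathrm{C}&+&\theta&0&-c&-(c+\gamma_C)\\
2&\mathrm{D}&+&-1&d&0&-\gamma_D\\
3&\mathrm{E}&+&-\nu&d_E+\gamma_E&\gamma_E&0\\
4&\mathrm{E}&-&-\nu&-(b_E+k_E)&-k_E&0\\
5&\mathrm{D}&-&-1&-b&0&k_D\\
6&\mathrm{C}&-&\theta&0&a&a+k_C
\end{array}
\]
\end{lem}
\begin{pf}
Locally uniformly, $x_i\to0$ where $y_i>0$, and $\mu/x_i\to0$ where $y_i<1$. Also $r\to1$ where $w>0$, and $r\to0$ where $w<0$. If $w(\tau_0)=0$, then near $\tau_0$ either C is resident and $w'=\theta$, or $y_C>0$ and $w'\le-1$. This determines the sign of $w$ just after $\tau_0$.

Suppose that $y_i(\tau_0)=y_j(\tau_0)=0$ and that $i$ dominates $j$ for this sign. By (\ref{eq:y}), $y_j-y_i$ increases at a rate bounded below just after $\tau_0$. This identifies the resident. Within a phase, (\ref{eq:y}) shows that $y_j'$ is at most the listed value, with equality where $y_j<1$. Together with $y_j\le1$, this proves the last claim. \hfill$\qed$
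\end{pf}

For $\alpha\in(0,1]$, let $S(\alpha)$ be the state $w=y_C=0$, $y_D=\alpha$, $y_E=1$. It marks the start of a period of abundance.

\begin{lem}\label{lem:turn}
The limit path from $S(\alpha)$ meets no singular state and arrives after one turn at a state $S(f(\alpha))$ with $f(\alpha)>0$. For $\alpha\le\bar\alpha$,
\begin{equation}\label{eq:f}
f(\alpha)=\begin{cases}\rho\alpha,&0<\alpha\le\alpha_c,\\ \rho\alpha_c-s(\alpha-\alpha_c),&\alpha_c\le\alpha\le\bar\alpha.\end{cases}
\end{equation}
In this range, $y_C,y_D<1$ throughout the turn, and E returns to the floor before the end of phase $5$. There is also $\delta_1>0$ such that $f(\alpha)\le\alpha-\delta_1$ on $[\bar\alpha,1]$.
\end{lem}
\begin{pf}
Let $\tau_j\ge0$ be the duration of phase $j$. For $\alpha\le\bar\alpha$, the table gives
\begin{equation}\label{eq:times}
\begin{aligned}
&\tau_1=\frac\alpha c,\qquad \tau_2=\min\Big\{\theta\tau_1,\frac{1-\alpha/\bar\alpha}{\gamma_D}\Big\},\qquad \tau_3=\frac{\theta\tau_1-\tau_2}{\nu},\\
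&\tau_4=\kappa\tau_3,\qquad \tau_5=\frac{d\tau_2+\hat d\tau_3}{b},\qquad \tau_6=\frac{\nu\tau_4+\tau_5}{\theta},
\end{aligned}
\end{equation}
provided that C and D do not reach the floor. Phases $3$ and $4$ occur exactly when $\alpha>\alpha_c$. The final depth of D is
\[
a\tau_6=\frac{\rho c}{\theta}\big[(1-\varepsilon)\tau_2+\varepsilon\theta\tau_1\big],
\]
which is (\ref{eq:f}). It is at most $\max\{\rho\alpha_c,\rho\varepsilon\bar\alpha\}<\bar\alpha$.

We check the proviso. The depth of C is largest when $w$ crosses zero downwards, and there
\[
0<y_C=d\tau_2+(d_E+\gamma_E)\tau_3\le d\theta\tau_1\le\frac{\theta d}{c+\gamma_C}<1 .
\]
In particular, this crossing is nonsingular. In phase $3$, the depth of D grows by $\gamma_E\tau_3<c\tau_1\le\bar\alpha$, by (\ref{eq:cons}).

At the start of phase $5$ we have $y_E=\max\{1-\alpha/\alpha_c,0\}$. Moreover $b\tau_5\ge\hat d\theta\tau_1/\nu$, so Assumption \ref{ass}(c) gives $k_D\tau_5>\alpha/\alpha_c$. Thus E reaches the floor during phase $5$.

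Now let $\alpha\ge\bar\alpha$. Then E replaces C directly, and $\tau_1=\bar\alpha/c$, $\tau_2=0$, $\tau_3=\theta\tau_1/\nu$. After phase $3$ we have $y_C=(d_E+\gamma_E)\tau_3\in(0,1)$ and $y_D=\alpha-\bar\alpha+\gamma_E\tau_3<1$. Hence
\[
\tau_4=\min\Big\{\kappa\tau_3+\frac{\alpha-\bar\alpha}{k_E},\ \kappa'\tau_3\Big\},\qquad
\tau_5=\frac{(b_E+k_E)(\kappa'\tau_3-\tau_4)}{b}\le\frac{d_E\tau_3}{b},
\]
and $\tau_6>0$ is again given by (\ref{eq:times}).

Without the floor, the final depth of E would be $k_D\tau_5+(a+k_C)\tau_6$. This is affine in $\tau_4\in[\kappa\tau_3,\kappa'\tau_3]$. It exceeds $1$ at the left end by the case $\alpha=\bar\alpha$. At the right end it equals $(a+k_C)\kappa'/(c+\gamma_C)$, which exceeds $1$ by Assumption \ref{ass}(d). So E returns to the floor. Finally, $y_D\le\alpha-\bar\alpha$ at the start of phase $6$, whence
\[
f(\alpha)\le\alpha-\bar\alpha+a\tau_6\le\alpha-\frac{\bar\alpha}{c}\Big(c-a\kappa'-\frac{ad_E}{\nu b}\Big).
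\]
The last bracket is positive by Assumption \ref{ass}(c). \hfill$\qed$
\end{pf}

The second branch of (\ref{eq:f}) has a simple meaning. Mutation restarts the exploiters from the same level in every turn. After a large oscillation the defectors return late, and the exploiters overtake them soon afterwards. The exploiters then exhaust the resource before cooperators have become very rare. In this way a large oscillation can be followed by a small one.

\subsection{The return map}
The restart of the exploiters can be computed precisely. Define
\[
G(t)=\int_0^t\big[(c+\gamma_C)\sigma(\theta t')-(a+k_C)\sigma(-\theta t')\big]dt',\qquad
X_-=\int_{-\infty}^0e^{-G},\qquad X_+=\int_0^\infty e^{-G}.
\]
Both integrals converge, because $G$ grows linearly in both directions.

\begin{lem}\label{lem:reset}
Suppose that a limit path runs through phase $6$ with $y_E\equiv1$. For small $\mu$, the approximating solutions cross $v=0$ transversally near the end of this phase, and at the crossing $x_E/\mu=X_-+\E(L)$.
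\end{lem}
\begin{pf}
From the middle of the phase until slightly after its end, $x_D,x_E=\E(L)$. So $\dot v=\theta+\E(L)$, and $v$ has a unique zero $\bar t$ there. The function $X=x_E/\mu$ satisfies
\begin{equation}\label{eq:X}
\dot X=\big(G'(t-\bar t)+\E(L)\big)X+1 .
\end{equation}
Apply variation of constants from the middle of the phase. The initial value is $e^{o(L)}$ and is multiplied by $\E(L)$. The source term contributes $X_-+\E(L)$. \hfill$\qed$
\end{pf}

For the rest of Section 3, let $\rho>1$. Choose $\alpha_+<\bar\alpha$ larger than $\max_{(0,\bar\alpha]}f$, and choose $\alpha_-\in(0,\alpha_c)$ smaller than $f(\bar\alpha)$. Then $f$ maps $I=[\alpha_-,\alpha_+]$ into its interior. By Lemma \ref{lem:turn}, every $f$-orbit in $(0,1]$ enters $I$.

The substitution $\alpha=\alpha_c(1+(\rho-1)z)$ turns $f|_I$ into
\[
T(z)=1+\min\{\rho z,-sz\},
\]
which is a skew tent map when $s>0$. It acts on an interval $J$ with $0\in\operatorname{int}J$ and $T(J)\subset\operatorname{int}J$. On the plane $v=0$ we use the coordinates
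\[
\eta=\log\frac{x_E/\mu+X_+}{X_-+X_+},\qquad p=\frac{U}{\alpha_c}-L+\eta+p_0 .
\]
Fix $\eta_0>0$ so small that $|\eta|\le2\eta_0$ implies $x_E/\mu\ge X_-/2$. Let
\[
\Lambda=(\rho-1)L+\Lambda_0,\qquad \Sigma=\{v=0,\ p/\Lambda\in J,\ |\eta|\le\eta_0\}.
\]
The constants $p_0$ and $\Lambda_0$ are supplied by the next lemma.

\begin{lem}\label{lem:return}
There are constants $p_0,\Lambda_0$ and a smooth function $\varphi:\mathbb{R}\to\mathbb{R}$ with the following properties. The function $\varphi$ does not depend on $\gamma_C$. For $|p|\ge1$, the difference $\varphi(p)-\max\{p,0\}$ and each of its derivatives are $\E(|p|)$. For small $\mu$, the first return map $P$ is a diffeomorphism of $\Sigma$ onto a subset of $\operatorname{int}\Sigma$, and
\begin{equation}\label{eq:P}
P(p,\eta)=\big(\Lambda+H(p)-\rho\eta,\ 0\big)+\E(L),\qquad H(p)=\rho p-(\rho+s)\varphi(p).
\end{equation}
Each partial derivative of the remainder with respect to $(p,\eta,L)$ is also $\E(L)$.
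\end{lem}
\begin{pf}
See Appendix \ref{app:return}. \hfill$\qed$
\end{pf}

Since $\Lambda+H(p)=\Lambda T(p/\Lambda)+\E(|p|)$, the return map is a magnified copy of $T$ with a rounded corner. Up to the remainder, the mutation rate enters only through $\Lambda$.

\subsection{Global dynamics}
We now show that $\Sigma$ captures almost all trajectories, including those that start far from the boundary.

\begin{thm}\label{thm:global}
Under Assumption \ref{ass}, let $\rho>1$ and let $\mu>0$ be sufficiently small. Every solution with $0<r(0)<1$ either lies on the one-dimensional stable manifold of $q_\mu$, or meets $\Sigma$ infinitely often. In the second case, let $x_D=\mu^{\alpha^{(n)}}$ at the $n$-th visit, and let $r^{(n)}$ be the minimum of $r$ between visits $n-1$ and $n$. Then, uniformly in $n$ and in the solution as $\mu\to0$,
\begin{equation}\label{eq:law}
\alpha^{(n+1)}=f(\alpha^{(n)})+O(1/L),\qquad r^{(n)}=\mu^{\theta\alpha^{(n)}/a+o(1)} .
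\end{equation}
\end{thm}
\begin{pf}
We consider only times at which (\ref{eq:bounds}) holds. Call $t$ a \emph{floor time} if $x_E(t)\le K_0\mu$, where $K_0=\max\{2/c_1,2X_-\}$. At all other times $\dot V\le-c_1/2$. Since $V\ge-L-K$, there are arbitrarily late floor times.

Let $t'$ be the last floor time not later than $t$. Then
\[
-L-K\le Z(t)\le V(t)\le V(t')-\tfrac{c_1}{2}(t-t'),\qquad V(t')\le-L+K(1+N(t')).
\]
Thus $t-t'\le K(1+N(t'))$. Because $\dot U$ and $\dot v$ are bounded, both $N(t)$ and $Z(t)+L$ are at most $K(1+N(t'))$. Hence there is $\delta>0$, independent of $\mu$, such that
\begin{equation}\label{eq:small}
N(t')\le\delta L\quad\Longrightarrow\quad \Delta(t)\le K\mu^{1/2}.
\end{equation}

Suppose first that $N\le\delta L$ at all late floor times. Along the solution $W$ is bounded, by (\ref{eq:bounds}). Lemma \ref{lem:energy} and (\ref{eq:small}) then force $W<W_0$ at all late times, where $W_0$ can be any fixed positive number once $\mu$ is small. So the solution remains in a small fixed neighborhood of the hyperbolic point $q_0$. By the stable manifold theorem with parameters, it converges to $q_\mu$.

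Every other solution has arbitrarily late floor times with $N>\delta L$. Suppose that, along a sequence $\mu\to0$, there are such solutions that never meet $\Sigma$. Shift a sufficiently late floor time of this kind to $0$, and pass to a limit path on $[-1,\infty)$. At $\tau=0$ it has $y_E=1$ and $(y_D-y_C,w)\ne(0,0)$. It also has $w\le0$. Otherwise (\ref{eq:y}) would make $y_E$ strictly decreasing near $0$, contrary to $y_E\le1$.

By Lemma \ref{lem:path}, the path now runs through what remains of phases $5$ and $6$, with E on the floor. It reaches some $S(\alpha)$ with $\alpha\in(0,1]$. After finitely many further turns, it completes a turn from $S(\alpha')$ to $S(f(\alpha'))$ with $\alpha'\in I$. Since $f(\alpha')\in\operatorname{int}I$, Lemma \ref{lem:reset} shows that the solutions meet $\Sigma$ for small $\mu$. This is a contradiction.

A solution that meets $\Sigma$ returns forever, by Lemma \ref{lem:return}. The first formula in (\ref{eq:law}) follows from (\ref{eq:P}). The second holds because the minimum of $w$ on the turn from $S(\alpha)$ is $-\theta\tau_6=-\theta f(\alpha)/a$. \hfill$\qed$
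\end{pf}

Mutation therefore keeps the resource away from zero. Whether it also makes the collapses regular depends on $s$.

\begin{thm}\label{thm:threshold}
Under Assumption \ref{ass}, let $\rho>1$.
\begin{enumerate}
\item If $s<1$, then for all small $\mu>0$ there is exactly one periodic orbit in $\{0<r<1\}$. It is a hyperbolic stable limit cycle, and it attracts every solution in this region off the stable manifold of $q_\mu$.
\item If $s>1$, then for all small $\mu>0$ an iterate of $P$ has a hyperbolic invariant set conjugate to the full shift on two symbols. In particular, the flow has positive topological entropy and infinitely many periodic orbits.
\item If $s>1$ and $T^j(0)\ne0$ for $1\le j\le n$, then for all small $\mu>0$, depending on $n$, every periodic orbit in $\{0<r<1\}$ with at most $n$ points on $\Sigma$ is a saddle.
\end{enumerate}
\end{thm}
\begin{pf}
(1) Here $|s|<1$. Every $T$-orbit in $J$ eventually stays in $\{z\ge0\}$, so it tends to $z_*=1/(1+s)>0$. The convergence is uniform, by compactness and local stability. By (\ref{eq:P}), a fixed iterate of $P$ therefore maps $\Sigma$ into a box $\{|p/\Lambda-z_*|\le\delta,\ |\eta|\le\eta_0\}$ with $\delta$ small, and $P$ maps this box into itself. On the box,
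\[
DP=\begin{bmatrix}-s&-\rho\\0&0\end{bmatrix}+\E(L).
\]
So $P$ is a contraction there in the norm $|p|+K|\eta|$, for large $K$. Theorem \ref{thm:global} gives the claim.

(2) Choose $n_1$ with $\min\{\rho,s\}^{n_1}\ge18$. Call $z$ a break point if $T^j(z)=0$ for some $0\le j<n_1$. Divide $J$ into equal closed cells, so short that each contains at most one break point. The interior of each cell contains a closed interval of one third of its length that has no break point. The image of this interval under $T^{n_1}$ is at least six cells long, so it covers two disjoint cells. Draw arrows to these two cells.

In a terminal strongly connected component of this finite graph, a cell $J_0$ lies on two loops whose first arrows differ. Concatenating the loops in the two possible orders gives two loops of equal length. We obtain disjoint closed intervals $J_1,J_2\subset\operatorname{int}J_0$ that one iterate $T^{n_2}$ maps affinely onto $J_0$, with all earlier images avoiding $0$.

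On a neighborhood of $\{p/\Lambda\in J_i\}$, the map $P^{n_2}$ is within $\E(L)$ in $C^1$ of an affine map
\[
(p,\eta)\mapsto(\Lambda T^{n_2}(p/\Lambda)+\beta_i\eta,\ 0),
\]
where $\beta_i$ is a constant. Thus the rectangle $\Lambda J_0\times[-\eta_0,\eta_0]$ contains two disjoint strips that are stretched across it, with uniform expansion in $p$ and contraction by $\E(L)$ in a transverse direction. As $P$ is injective, this is a Smale horseshoe.

(3) Along any sequence $\mu\to0$, orbits of $P$ of period $j\le n$ accumulate, in the coordinate $p/\Lambda$, on an orbit with $T^j(z)=z$. By hypothesis this orbit avoids $0$. The multipliers therefore tend to $0$ and $(T^j)'(z)$, and $|(T^j)'(z)|>1$. \hfill$\qed$
\end{pf}

For given $\rho$, the hypothesis of (3) holds for every $n$ and all but countably many $s>1$; see Appendix \ref{app:generic}. In these games, a stable limit cycle must make an unbounded number of turns as $\mu\to0$.

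\subsection{Observable chaos and infinitely many limit cycles}
A horseshoe need not be seen from a typical initial state, so we look for a stronger form of chaos. An ergodic invariant probability measure is \emph{SRB} if it has a positive Lyapunov exponent and absolutely continuous conditional measures on unstable manifolds. It is \emph{physical} if it describes the time averages of a set of initial states of positive Lebesgue measure. We use the following known results.

\begin{thm}[H\'enon-like families]\label{thm:henon}
Consider a smooth family of diffeomorphisms onto their images,
\[
(\tilde p,\tilde\eta)\mapsto(\tilde p^2+\tilde a,\,0)+B(\tilde p,\tilde\eta,\tilde a),\qquad(\tilde p,\tilde\eta,\tilde a)\in[-3,3]^3 .
\]
If the $C^3$ norm of $B$ is sufficiently small, then
\begin{enumerate}
\item for a set of $\tilde a$ of positive Lebesgue measure, the map has a physical SRB measure;
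\item for a residual subset of some interval of $\tilde a$, the map has infinitely many attracting periodic orbits.
\end{enumerate}
\end{thm}

Part (1) is \cite[Theorem 0.1]{Berger}, for which $C^2$ smallness suffices. For part (2), the family generically unfolds a quadratic homoclinic tangency of the dissipative saddle near $(2,0)$, at a parameter near $\tilde a=-2$ \cite[Section 6.3]{PT}. The conclusion is then Newhouse's theorem in its one-parameter form \cite{Newhouse}, \cite{Robinson}.

We will find such families in (\ref{eq:sys}) with the game fixed and only $\mu$ varying. For this, the image of the rounded corner must return to the corner without passing too close to it on the way.

\begin{lem}\label{lem:generic}
Fix $\rho>1$ and $\varphi$. For Lebesgue almost every $s>1$ such that $T$ has an interval $J$ as above, the following hold.
\begin{enumerate}
\item There is $p_c$ with $H'(p_c)=0$, $H''(p_c)\ne0$ and $H(p_c)\ne0$.
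\item For either sign and all small $\delta>0$, there are $z$ and $n$ such that $\delta/2\le\pm(z-1)\le3\delta$ and
\[
T^n(z)=0,\qquad |T^j(z)|\ge\delta\log^2(1/\delta)/K\quad(0\le j<n).
\]
Moreover $n\le K\log(1/\delta)$, and $n\to\infty$ as $\delta\to0$.
\end{enumerate}
\end{lem}
\begin{pf}
See Appendix \ref{app:generic}. \hfill$\qed$
\end{pf}

\begin{thm}\label{thm:srb}
Fix all parameters of the game except $\gamma_C$, with $\rho>1$. For Lebesgue almost every $\gamma_C$ such that Assumption \ref{ass} holds and $s>1$, and for every $\mu_0>0$,
\begin{enumerate}
\item system (\ref{eq:sys}) has a physical SRB measure for a set of $\mu\in(0,\mu_0)$ of positive Lebesgue measure;
\item system (\ref{eq:sys}) has infinitely many stable limit cycles for a residual subset of some subinterval of $(0,\mu_0)$.
\end{enumerate}
\end{thm}
\begin{pf}
The number $s$ is an increasing affine function of $\gamma_C$, while $\rho$ and $\varphi$ do not depend on $\gamma_C$. So Lemma \ref{lem:generic} applies for almost every $\gamma_C$. Choose $z$ so that $z-1$ has the sign of $H(p_c)$, and put
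\[
\hat\Lambda=\frac{H(p_c)}{z-1},\qquad D=(T^n)'(z),\qquad \beta=\tfrac12DH''(p_c).
\]
Then $\hat\Lambda$ is positive and of order $1/\delta$. Also $|D|\to\infty$, and $|D|$ is bounded by a power of $1/\delta$. For $(\tilde p,\tilde\eta,\tilde a)\in[-3,3]^3$, set
\[
p=p_c+\frac{\tilde p}{\beta},\qquad \eta=\frac{\tilde\eta}{\beta^3},\qquad
\Lambda=\hat\Lambda+\frac{p_c+\tilde a/\beta}{D(1-z)} .
\]
Then $\Lambda/\hat\Lambda\to1$, so $L$ is of order $1/\delta$. By (\ref{eq:P}),
\[
P(p,\eta)=(\Lambda z+\Xi,0)+\E(L),\qquad \Xi=(1-z)(\Lambda-\hat\Lambda)+H(p)-H(p_c)-\rho\eta,
\]
and $\Xi=O(1/|D|)$.

Under $p\mapsto\Lambda T(p/\Lambda)$, the $j$-th image of $\Lambda z+\Xi$ is $\Lambda T^j(z)+(T^j)'(z)\Xi$. For $j<n$ it has modulus at least $(\log L)^2/K$, and for $j=n$ it equals $D\Xi$. Near the first $n$ of these points, $P$ differs from an affine function of $(p,\eta,\Lambda)$ by $\E(\log^2L)$ in $C^4$. This is smaller than every power of $1/L$. Composing $n+1=O(\log L)$ maps with bounded derivatives enlarges $C^3$ errors by at most a power of $L$. Therefore
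\[
P^{n+1}(p,\eta)=(D\Xi,0)+\E(\log^2L)\qquad\text{in }C^3 .
\]
The rescaling also costs only a power of $L$. By Taylor's formula,
\[
\beta(D\Xi-p_c)=\tilde a+\beta D\big(H(p_c+\tilde p/\beta)-H(p_c)\big)-\frac{\rho D}{\beta^2}\tilde\eta
=\tilde a+\tilde p^2+O(1/|D|)\qquad\text{in }C^3 .
\]
Hence, in the rescaled coordinates, $P^{n+1}$ tends to $(\tilde p^2+\tilde a,0)$ in $C^3$ as $\delta\to0$, and Theorem \ref{thm:henon} applies.

The map $\tilde a\mapsto\mu$ is a diffeomorphism onto an interval that lies in $(0,\mu_0)$ for small $\delta$. Suspension turns a physical SRB measure of $P^{n+1}$ into one for the flow, and it turns attracting periodic orbits into stable limit cycles. \hfill$\qed$
\end{pf}

\section{Incentive-based Control}
Following \cite{Gong}, let an authority pay a constant incentive $u$ to cooperators, where $0\le u<\min\{c,d,d_E\}$. In (\ref{eq:pay}), this adds $u$ to $a,b,b_E$ and subtracts $u$ from $c,d,d_E$. We write $\rho(u)$ and $s(u)$ for the resulting values of $\rho$ and $s$. Note that
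\begin{equation}\label{eq:u}
\rho(u)<1\quad\Longleftrightarrow\quad(a+c-b-d)u>ad-bc .
\end{equation}

\subsection{Stable equilibrium}
Condition (\ref{eq:u}) is the small-mutation limit of the stabilization threshold found in \cite{Gong} for two strategies. It remains sufficient in the presence of exploiters.

\begin{thm}\label{thm:control}
Suppose that the controlled payoffs satisfy Assumption \ref{ass} and that $\rho(u)<1$. For all small $\mu>0$, every solution with $0<r(0)<1$ converges to the asymptotically stable interior equilibrium $q_\mu$.
\end{thm}
\begin{pf}
Lemmas \ref{lem:bounds}--\ref{lem:reset} and implication (\ref{eq:small}) do not require $\rho>1$. By Lemma \ref{lem:energy}, $W(t)\le\max\{W(t_0),1\}+K$ as long as $\Delta\le K\mu^{1/2}$ on $[t_0,t]$. Hence there is $\delta'\in(0,\delta)$ with the following property: after a floor time with $N\le\delta'L$, the function $N$ never reaches $\delta L$. Indeed, (\ref{eq:small}) applies up to the first time that it would do so.

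After such a floor time, $\Delta$ stays small. Lemma \ref{lem:energy} then drives the solution into a small fixed neighborhood of $q_0$, which lies in the basin of the sink $q_\mu$.

It remains to find such a floor time. Suppose that, along a sequence $\mu\to0$, some solutions have $N>\delta'L$ at all late floor times. As in Theorem \ref{thm:global}, a limit path passes through the states $S(f^j(\alpha))$, $j\ge0$, for some $\alpha\in(0,1]$. On $(0,\bar\alpha]$ we have $f(\alpha)\le\max\{\rho,\rho\varepsilon\}\alpha$, so $f^j(\alpha)\to0$ by Lemma \ref{lem:turn}. By Lemma \ref{lem:reset}, the corresponding crossings for large $j$ are floor times. At these times $N/L\to f^j(\alpha)<\delta'$, a contradiction. \hfill$\qed$
\end{pf}

\subsection{Chaos induced by incentives}
If $\rho(u)>1$, the outcome is governed by $s(u)$, and the incentive can move this number in the wrong direction.

\begin{thm}\label{thm:backfire}
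Let $\theta=2$, $a=b=b_E=1$, $c=2$, $d=d_E=3$, $\gamma_i=6$, $k_i=400$ and $\nu=40$. For all small $\mu>0$, the system has an almost globally stable limit cycle when $u=0$, and a horseshoe when $u=1$.
\end{thm}
\begin{pf}
For $u=0$ we have $(\rho,\alpha_c,\bar\alpha,\varepsilon)=(3/2,\,1/10,\,1/4,\,0.029875)$. For $u=1$ these values are $(2,\,1/19,\,1/7,\,0.039625)$. Substitution verifies Assumption \ref{ass} in both cases. By (\ref{eq:s}), $s(0)=1-\frac52\varepsilon<1$ and $s(1)=\frac76-\frac{19}{6}\varepsilon>1.04$. Now apply Theorem \ref{thm:threshold}. \hfill$\qed$
\end{pf}

\section{Conclusions and Future Work}
We have shown that a strategy which selection always eliminates can decide the effect of rare mutation. All games with $\rho>1$ that satisfy Assumption \ref{ass} end in the two-strategy oscillating tragedy when $\mu=0$, from almost every initial state. For small $\mu>0$, some of them have an almost globally stable limit cycle and others are chaotic, according to the explicit number (\ref{eq:s}). Removing the eliminated strategies before adding mutation can therefore give a wrong prediction, however small the mutation rate is.

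Our results are asymptotic, and we have not estimated how small $\mu$ must be. Observable chaos is proved for a set of mutation rates of positive measure. Theorem \ref{thm:srb}(2) shows that stable cycles cannot be excluded for all small rates, and we do not know whether most small rates give an SRB measure whose basin has full volume. The boundary case $s=1$, games outside Assumption \ref{ass}, and finite populations also remain open.

\appendix

\section{Proof of Lemma \ref{lem:bounds}}\label{app:bounds}
\begin{pf}
The inequality $\dot x_i\ge\mu-Kx_i$ gives the lower bound on $x_i$ and the forward invariance. By (\ref{eq:pay}), $\pi_D-\mathbf{x}^\top\pi\ge-\max\{M,\gamma\}$. So for small $\mu$ we eventually have the sharper bound $\mu/x_D\le M+\gamma$.

Choose $v_0,c_0>0$ such that C earns at least $c_0$ more than both other strategies when $v\le-v_0$, and at least $c_0$ less when $v\ge v_0$. Put $q=x_C$ in the first region and $q=1-x_C$ in the second. In both,
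\[
\dot q\ge q\big(c_0(1-q)-3\mu\big),\qquad q\ge\mu/K .
\]
After a time $KL$ in either region, $q$ is close to $1$. From then on, $\dot v\ge\theta/2$ in the first region and $\dot v\le-1/2$ in the second. Every solution therefore reaches $\{|v|\le v_0\}$, and its later excursions satisfy $|v|\le KL$.

For the last inequality, note that $x_C\le\xi\le1$ and
\[
\frac{\xi\mu}{x_C}=\mu+\frac{\mu x_E}{x_C+x_D}\le\mu+(M+\gamma)x_E .
\]
Hence (\ref{eq:log}) gives
\[
\begin{aligned}
\dot Z&\le\gamma r-k(1-r)+\mu/x_E,\\
r\dot v&=r\big[(\theta+1)x_C-1-(\nu-1)x_E\big],\\
\xi\dot U&\le M(1-r)-mrx_C+\mu+(M+\gamma)x_E .
\end{aligned}
\]
These bounds also hold for $\mu=0$. Since $\dot V=\dot Z+\lambda r\dot v+\lambda\Theta\xi\dot U$ and $\Theta m=\theta+1$, we obtain
\[
\dot V\le-r\Big[\lambda-\gamma+\lambda x_E\big(\nu-1-\Theta(M+\gamma)\big)\Big]-(1-r)\big[k-\lambda\Theta(2M+\gamma)\big]+\lambda\Theta\mu+\frac{\mu}{x_E}.
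\]
Both square brackets are bounded below by positive constants. \hfill$\qed$
\end{pf}

\section{Proof of Lemma \ref{lem:return}}\label{app:return}
\begin{pf}
We start at $v=0$, $U=U_0$, with $|\eta|\le2\eta_0$. We let $\alpha=U_0/L$ range over a compact subinterval of $(0,\bar\alpha)$ that contains $I$ in its interior. By (\ref{eq:times}), the limit path from $S(\alpha)$ depends continuously on $\alpha$, and $\tau_1,\tau_2,\tau_5,\tau_6$ are bounded below. By compactness, the rescaled solutions approach these paths uniformly.

Let $t_1,t_2,t_4$ be the unscaled times of the midpoints of phases $1,2,6$. Let $t_3$ be the time $\delta L$ after the start of phase $5$. Here $\delta<\tau_5/2$ is fixed and so small that $y_E$ is still bounded away from $1$ at $t_3$. Let $t_5$ be the crossing time of Lemma \ref{lem:reset}. By Lemma \ref{lem:turn}, $\mu/x_C$ and $\mu/x_D$ are $\E(L)$ on $[0,t_5]$. The following quantities are also $\E(L)$:
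\[
\begin{array}{c|c|c|c|c}
[0,t_1]&[t_1,t_2]&[t_2,t_3]&[t_3,t_4]&[t_4,t_5]\\ \hline
x_D,\ x_E&1-r,\ x_E,\ \mu/x_E&x_C,\ \mu/x_E&r,\ x_E&x_D,\ x_E
\end{array}
\]
At $t_1,\dots,t_4$ we have $|U|,|v|\ge L/K$. At $t_2$ and $t_3$ we also have $Z\le-L/K$. We write $\doteq$ for equality up to $\E(L)$ and an additive constant independent of $(U_0,\eta,L)$.

We repeatedly use the following observation. Suppose that, during a time $O(R)$,
\[
\dot\zeta=g(\zeta)+\E(R),\qquad \dot\zeta_1=g_1(\zeta)+\E(R),
\]
where $g$ and $g_1$ are affine in $\sigma(\zeta)$ and $g$ is bounded away from zero. Then $\zeta_1-\int_0^\zeta g_1/g$ changes by $\E(R)$. Moreover, on each half-line,
\begin{equation}\label{eq:pass}
\int_0^\zeta\frac{g_1}{g}=\frac{g_1(\pm\infty)}{g(\pm\infty)}\,\zeta+\text{const}_\pm+O(e^{-|\zeta|}).
\end{equation}

\emph{Step 1: from $0$ to $t_2$.} On $[0,t_1]$, take $\zeta=v$. This gives $U+cv/\theta\doteq U_0$ at $t_1$. Equation (\ref{eq:X}) holds on this interval with $\bar t=0$, so
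\[
X(t_1)=(1+\E(L))\,e^{G(t_1)}(X(0)+X_+).
\]
Here $G(t_1)\doteq(c+\gamma_C)v/\theta$ and $Z\doteq U-L+\log X$. Therefore, at $t_1$,
\[
v+\frac{\theta}{c}U\doteq\frac{\theta}{c}U_0,\qquad Z+\frac{\gamma_C}{c}U\doteq\frac{U_0}{\bar\alpha}-L+\eta .
\]
On $[t_1,t_2]$, take $\zeta=U$. By (\ref{eq:pass}), the two left-hand sides become $v-U/d$ and $Z+\gamma_DU/d$. So at $t_2$,
\begin{equation}\label{eq:t2}
U-dv\doteq-\frac{\theta d}{c}U_0,\qquad Z+\gamma_Dv\doteq\frac{U_0}{\alpha_c}-L+\eta .
\end{equation}

\emph{Step 2: from $t_2$ to $t_3$.} Up to $\E(L)$, the solution obeys the model obtained from (\ref{eq:log}) by putting $\mu=0$, $x_C=0$ and $x_E=\sigma(Z)$. This model does not involve $\gamma_C$. In it $-\nu\le\dot v\le-1$, so we can use $v$ as the independent variable. The slopes of $Z$ and $U$ are then bounded functions of $(Z,v)$, and their $Z$-derivatives are $O(e^{-|Z|})$.

Outside a fixed interval of $v$, the variable $Z$ decreases with $|v|$ at a rate bounded below. Hence the integral of $e^{-|Z|}$ over $v\in\mathbb{R}$ is at most $K$, along every model solution. By the variational equation, the maps $Z(v_1)\mapsto Z(v_2)$ are uniformly bi-Lipschitz, and the increments of $U$ are uniformly Lipschitz in $Z(v_1)$.

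The $v$-derivatives of $Z+\gamma_Dv$ and $U-dv$ for $v>0$, and of $U+bv$ for $v<0$, are $O(e^Z+e^{-|v|})$. So the limits
\[
\hat p=\lim_{v\to\infty}(Z+\gamma_Dv),\qquad h=\lim_{v\to-\infty}(U+bv)-\lim_{v\to\infty}(U-dv)
\]
exist. The map $Z(0)\mapsto\hat p$ is an increasing bi-Lipschitz bijection of $\mathbb{R}$, and $h=h(\hat p)$ is Lipschitz.

Compare the true solution with the model solution through the same point at $t_2$. By the uniform Lipschitz bounds, they differ by $\E(L)$ until $t_3$. The two tails of the model solution contribute $\E(L)$ to the limits. Thus
\begin{equation}\label{eq:t3}
(U+bv)(t_3)=(U-dv)(t_2)+h\big((Z+\gamma_Dv)(t_2)\big)+\E(L).
\end{equation}

We next find the asymptotes of $h$. As $\hat p\to-\infty$, we have $Z(v)\le K-(|\hat p|+|v|)/K$. So $h(\hat p)=h_-+\E(|\hat p|)$ for a constant $h_-$.

As $\hat p\to+\infty$, $Z(0)$ is of order $\hat p$. The model solution then makes three passages, separated by times of order $\hat p$. First $Z$ increases through $0$ with $1-r=\E(\hat p)$. Then $v$ decreases through $0$ with $x_D=\E(\hat p)$. Finally $Z$ decreases through $0$ with $r=\E(\hat p)$. Applying (\ref{eq:pass}) to each passage gives
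\[
h(\hat p)=h_1\hat p+h_++\E(\hat p),
\]
where $h_+$ is a constant and the slope $h_1$ is computed from the velocities of phases $3$ and $4$. These phases begin at $v=\hat p/\gamma_D$, end at $v=-\kappa\hat p/\gamma_D$, and change $U$ by $-\hat d\hat p/(\nu\gamma_D)$. Hence $h_1=d(1-\varepsilon)/\gamma_D>0$.

Let $\hat p_0$ be the point where the two asymptotes cross, and define
\[
\varphi(p)=\frac{h(p+\hat p_0)-h_-}{h_1}=\max\{p,0\}+\E(|p|).
\]
By (\ref{eq:t2}), we can choose $p_0$ so that $(Z+\gamma_Dv)(t_2)=p+\hat p_0+\E(L)$.

\emph{Step 3: from $t_3$ to $t_5$.} Take $\zeta=U$ on $[t_3,t_4]$ and $\zeta=v$ on $[t_4,t_5]$. This gives
\[
(v+U/b)(t_3)\doteq(v-\theta U/a)(t_4)\doteq-\frac{\theta}{a}U(t_5).
\]
Combining this with (\ref{eq:t2}) and (\ref{eq:t3}), we find
\[
U(t_5)\doteq\rho U_0-\frac{ah_1}{b\theta}\varphi(p).
\]
By (\ref{eq:s}), $ah_1/(b\theta\alpha_c)=\rho+s$. By Lemma \ref{lem:reset}, $\eta(t_5)=\E(L)$. Substituting $U_0/\alpha_c=p+L-\eta-p_0$ gives (\ref{eq:P}) in $C^0$, for a suitable constant $\Lambda_0$.

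Since $T(J)\subset\operatorname{int}J$, it follows that $P(\Sigma)\subset\operatorname{int}\Sigma$. The only other zero of $v$ in $(0,t_5)$ has $U<0$, so $t_5$ is the first return time. The flow is transverse to $\Sigma$, and so $P$ is a diffeomorphism onto its image.

\emph{Step 4: derivatives.} Let $\chi=r(1-r)+x_Cx_D+x_Cx_E+x_Dx_E$. On $[t_2,t_3]$ we have $\chi\le e^{-|v|}+e^{-|Z|}+\E(L)$. On each of the other four intervals, $\chi\le e^{-|\zeta|}+\E(L)$, with $\zeta$ as chosen above. Therefore $\int_0^{t_5}\chi\,dt\le K$.

Apart from the contribution of $\mu/x_E$, the Jacobian of (\ref{eq:log}) has entries $O(\chi)+\E(L)$. The term
\[
\mu/x_E=\mu(1+e^{-Z}+e^{U-Z})
\]
occurs only in the equation for $Z$. It contributes $-\mu(e^{-Z}+e^{U-Z})$ on the diagonal and $\mu e^{U-Z}$ off it. Hence the logarithmic norm of the Jacobian, for the maximum norm, is at most $K\chi+\E(L)$. All forward transition matrices of the variational equation on $[0,t_5]$ are therefore bounded by $K$.

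Along the solution, each derivative of the vector field with respect to $(U,Z,v,L)$ is bounded, because the $\mu/x_i$ are bounded. Since $t_5=O(L)$, induction on the higher variational equations bounds each derivative of the flow by a power of $L$. The same holds for $P$, since $\dot v=\theta+\E(L)$ on $\Sigma$ and the changes of coordinates on $\Sigma$ have bounded derivatives.

We now use the interpolation inequality
\[
\|F\|_{C^j}\le K\|F\|_{C^0}^{1/2}\|F\|_{C^{2j}}^{1/2}
\]
on cubes of fixed size. Let $H_L(p)+\Lambda$ be the first component of $P(p,0)$. Then $H_{L+1}-H_L=\E(L)$ in $C^0$, and hence in every $C^j$. Summing these differences shows that $H$, and so $\varphi$, is smooth. Taking $L$ of order $|p|$ shows that its derivatives grow at most polynomially. Applying the interpolation inequality to $\varphi-\max\{p,0\}$ and to the remainder in (\ref{eq:P}) gives the stated derivative estimates. \hfill$\qed$
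\end{pf}

\section{Proof of Lemma \ref{lem:generic}}\label{app:generic}
\begin{pf}
(1) The equation $H'(p)=0$ reads $\varphi'(p)=\rho/(\rho+s)$. It has a solution, because $\varphi'$ tends to $0$ at $-\infty$ and to $1$ at $+\infty$. By Sard's theorem, for almost every $s$ all solutions have $\varphi''(p)\ne0$.

At a solution, $H(p)=(\rho+s)(p\varphi'(p)-\varphi(p))$. The function $p\varphi'-\varphi$ has derivative $p\varphi''$, so it has only countably many zeros with $\varphi''\ne0$. These exclude only countably many further values of $s$.

(2) Start from the constant polynomial $1$, and apply $j$ times either $Q\mapsto1+\rho Q$ or $Q\mapsto1-sQ$. This gives $2^j$ polynomials in $s$, and $T^j(1)$ is the value of one of them. Each has degree at most $j$ and a leading coefficient of modulus at least $1$. In particular, $T^{j+1}(0)=T^j(1)\ne0$ for all $j$, outside a countable set of $s$.

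If such a polynomial has modulus less than $3^{-j^2}$ at $s$, then $s$ is within $3^{-j}$ of one of its complex roots. These values of $s$ have total measure at most $2j(2/3)^j$, which is summable. By the Borel--Cantelli lemma, almost every $s$ satisfies
\begin{equation}\label{eq:dioph}
|T^j(1)|\ge3^{-j^2}/K\qquad\text{for all }j\ge0 .
\end{equation}

Fix such an $s$. Put $\lambda_-=\min\{\rho,s\}>1$, $\lambda_+=\max\{\rho,s\}$ and $\ell=\delta\log^2(1/\delta)$. Let $J_\delta\subset J$ be the closed interval with endpoints $1\pm\delta$ and $1\pm2\delta$. Let $n$ be the first time that $T^n(J_\delta)$ meets $[-\ell,\ell]$. Until then the iterates are affine on $J_\delta$, and the lengths of the images grow at least by the factor $\lambda_-$ at each step. So $n$ exists, and $n\le K\log(1/\delta)$.

Let $D$ be the slope of $T^n$ on $J_\delta$, and choose $z_0\in J_\delta$ with $|T^n(z_0)|\le\ell$. Then $|T^n(1)|\le\ell+2\delta\lambda_+^n$. By (\ref{eq:dioph}), this forces $n\ge\sqrt{\log(1/\delta)}/K$. Hence $\ell/|D|\le\ell\lambda_-^{-n}\le\delta/2$ for small $\delta$.

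Set $z=z_0-T^n(z_0)/D$, so that $\delta/2\le\pm(z-1)\le3\delta$. For $j<n$ we have $|T^j(z_0)|>\ell$. By induction on $j<n$, the points $T^j(z)$ and $T^j(z_0)$ differ by at most $\ell\lambda_-^{j-n}$, and so lie on the same side of $0$. Consequently $|T^j(z)|\ge(1-1/\lambda_-)\ell$ for $j<n$, and $T^n(z)=0$. \hfill$\qed$
\end{pf}

\end{document}
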